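# Routing Spectra and Kriging Error in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network kriging predicts the delays on all paths of a network from measurements on a few of them. It was motivated by two empirical observations of Chua, Kolaczyk and Crovella: routing matrices have low effective rank, and their rescaled spectra look alike from one network to the next. We ask whether a limiting curve lies behind this resemblance, and what it implies about the number of measurements needed.

We answer both questions for minimum-hop routing on random networks with prescribed degrees, all at least three. Let $D$ be the limiting degree. If $\mathbb E[D^2\log D]<\infty$, the rescaled spectrum converges to a law that depends only on the law of $D$, however ties between shortest paths are broken. This law gives the exact asymptotic error of kriging from randomly sampled paths, and it has a closed form for regular networks. With $n$ nodes and $m$ directed links, the error vanishes at asymptotically $m-n$ measurements, and no choice of paths lowers this threshold. If $\mathbb E[D^2\log D]=\infty$, the effective rank is $o(m)$, and $o(m)$ random paths suffice.

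## I. Introduction

An operator who wants to know the delay between every pair of nodes can seldom afford to measure every pair. Since delays add along paths, it is enough to measure a set of paths whose rows span the routing matrix [2]. Chua, Kolaczyk and Crovella [1] showed that far fewer paths can give useful predictions, by a method they called network kriging. They traced its success to the fast decay of the spectrum of the routing matrix. They also found that the spectra of several provider networks nearly coincide after rescaling, and they left the cause of the decay open.

Later work extended the predictor to time series [3] and studied the entries of the associated Gram matrix under the name co-betweenness [4]. Row selection is now well understood for general matrices, with optimal guarantees in terms of the spectrum [5]. These results do not say what the spectrum of a routing matrix is. The closest work we know in that direction is by Aldous and Bhamidi [6]. They found the limiting distribution of link loads, that is, of the diagonal of the Gram matrix, on the complete graph with random lengths, and predicted similar limits for locally tree-like networks. We know of no earlier limit theorem for the eigenvalues or for the kriging error.

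In this paper we prove such theorems for random networks with given degrees. Section II determines when the effective rank is low and identifies the limiting spectrum when it is not. Section III derives the error of kriging from that spectrum. Section IV works out the regular case, and Section V discusses the scope of the results. Proofs are in the appendices.

## II. Routing Matrices of Random Networks

### A. Background

Give $n$ nodes degrees $d_1,\dots,d_n\ge3$ with even sum $m$, and form a network $\mathcal G$ by pairing the $m$ half-edges uniformly at random. This is the configuration model [7], and it is connected with high probability (w.h.p.). Each edge supplies two directed links, so there are $m$ links. We write $\bar e$ for the reverse of $e$. We write $e\to f$, and call $f$ a successor of $e$, if $f$ leaves the head of $e$ and $f\ne\bar e$.

Let $D_n$ be the degree of a uniform node. We assume that $D_n$ converges in law to some $D$ with $\mathbb ED<\infty$. We also assume that the means of $D_n$, $D_n^2$ and $D_n^2\log D_n$ converge to the corresponding means for $D$, the last two of which may be infinite. Independent degrees with finite mean satisfy this almost surely. Put

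$$\mathbb P(\xi=j)=\frac{(j+1)\,\mathbb P(D=j+1)}{\mathbb ED},\qquad \nu=\mathbb E\xi\ge2,$$

and define $\xi_n,\nu_n$ from $D_n$ in the same way.

Each of the $n_p=n(n-1)$ ordered pairs of nodes is assigned a shortest path, its *route*. Ties may be broken in any way, even by an adversary who sees the whole network. The routing matrix $G\in\{0,1\}^{n_p\times m}$ has the link indicators of the routes as its rows. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $B=G^TG$. The entry $B_{ee}$ is the betweenness of $e$, and $\operatorname{tr}B=n_p\bar L$, where $\bar L$ is the mean route length. Limits of random quantities are in probability.

### B. When the Effective Rank Is Low

Every link that is neither a loop nor parallel to another link is itself a route, so $\operatorname{Rank}(G)/m\to1$. Exact recovery therefore needs about $m$ measurements. The effective rank at tolerance $\varepsilon\in(0,1)$ is

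$$r_\varepsilon(G)=\min\Big\{k:\ \sum_{i>k}\lambda_i\le\varepsilon\operatorname{tr}B\Big\}.$$

Its behavior is decided by the condition

$$\mathbb E[D^2\log D]<\infty. \tag{1}$$

**Proposition II.1.** *If (1) fails, then for each $\varepsilon$ there is w.h.p. a set of at most $\varepsilon m$ links that carries a fraction at least $1-\varepsilon$ of the total betweenness, and $r_\varepsilon(G)/m\to0$. If (1) holds, then $r_\varepsilon(G)/m$ converges to a positive constant, which increases as $\varepsilon\downarrow0$ to*

$$\alpha_*=1-1/\mathbb ED .$$

The proof is in Appendix B. For a power law $\mathbb P(D=j)\asymp j^{-\tau}$ with $\tau>2$, the effective rank is thus low exactly when $\tau\le3$. The boundary differs from that of finite variance. If $\mathbb P(D=j)\asymp j^{-3}(\log j)^{-2}$, the variance is finite and routes have their usual length $\log_\nu n$, yet the effective rank is $o(m)$.

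### C. The Limiting Spectrum

Assume (1). Seen from a uniform link, $\mathcal G$ resembles the tree $\mathbb T$ made of a root link $o$ with an independent Galton–Watson tree, of offspring law $\xi$, at each end. Let $Z_j(e)$ count the sequences $e\to f_1\to\dots\to f_j$. We say that $f_j$ is $j$ steps ahead of $e$. Condition (1) is the Kesten–Stigum condition for $\xi$ [8]. It ensures that the limits $W(e)=\lim_j\nu^{-j}Z_j(e)$ are positive, with $\mathbb EW(o)=1$ and

$$\sum_{f:\,e\to f}W(f)=\nu W(e). \tag{2}$$

The limit of $B$ will be the symmetric kernel

$$\mathsf K(e,f)=\mathsf K(f,e)=\nu^{-j}\,W(\bar e)\,W(f)\quad\text{if $f$ is $j\ge0$ steps ahead of $e$}, \tag{3}$$

with all other entries zero.

This kernel is in general unbounded, so we define its spectral law by truncation. Call $e$ *$M$-tame* if $e$ and $\bar e$ each have at most $M$ successors and $W(e),W(\bar e)\in[1/M,M]$. We omit the countably many $M$ for which some $W(e)$ equals $M^{\pm1}$ with positive probability. Set

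$$\mathsf K_{N,M}=\frac1N\sum_\omega \nu^{1-N}\,W(\bar\omega_1)\,W(\omega_N)\;g_\omega g_\omega^T. \tag{4}$$

The sum is over sequences $\omega_1\to\dots\to\omega_N$ of $M$-tame links, and $g_\omega=\sum_j\delta_{\omega_j}$. This operator is bounded and positive semidefinite. By (2), its entries increase to $(1-j/N)_+\mathsf K(e,f)$ as $M\to\infty$. Let $\rho_{N,M}$ be its expected spectral measure at $o$, whose $j$th moment is $\mathbb E\,\mathsf K_{N,M}^j(o,o)$.

Rescale $B$ to $\tilde B=mB/\operatorname{tr}B$, with eigenvalues $\tilde\lambda_i$.

**Proposition II.2.** *Assume (1). As $M\to\infty$ and then $N\to\infty$, the measures $\rho_{N,M}$ converge to a law $\rho$ on $[0,\infty)$ with mean $1$ and with $\rho(\{0\})=1/\mathbb ED$. Let $\Lambda$ be its decreasing quantile function. Then, for every tie-breaking rule, $\bar L/\log_\nu n\to1$ and*

$$\int_0^1\big|\tilde\lambda_{\lceil um\rceil}-\Lambda(u)\big|\,du\to0 .$$

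The proof is in Appendix C. The reason that ties do not matter is a count. There are about $n^2$ routes, and the network has only $O(n^2)$ paths of the typical route length. A random route therefore has nearly maximal entropy, which forces it to imitate the maximal-entropy Markov chain in the sense of Parry [9]. The kernel (3) is the symmetrized Green function of that chain, weighted by its stationary measure.

The atom at zero comes from link metrics of the form $f(\text{head})-f(\text{tail})$, such as those produced by clock offsets. They telescope along a route, while other metrics accumulate.

The spectra in [1] are divided by $\lambda_1$, whereas we divide by the mean eigenvalue. Testing $B$ on the all-ones vector gives $\tilde\lambda_1\ge\bar L$. Division by $\lambda_1$ therefore produces a sharp knee in every network with long routes, even when the effective rank is proportional to $m$.

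### D. Comparison with Betweenness

It is proved in [1] that $\lambda_k$ is at most the $k$th largest betweenness times the diameter. Under (1) the diameter is of order $\log n$. At the level of moments, this factor can be replaced by a constant.

**Proposition II.3.** *Assume (1), and let $W,W'$ be independent copies of $W(o)$. The empirical law of the diagonal of $\tilde B$ converges to the law of $WW'$. For $1<s\le2$,*

$$\mathbb E(WW')^s\ \le\ \int\lambda^s\,d\rho\ \le\ \frac{\nu^{s-1}+1}{\nu^{s-1}-1}\;\mathbb E(WW')^s. \tag{5}$$

The proof is in Appendix D. The product form of the limiting betweenness is the one suggested by the heuristic of [6]. For $s>1$, $\mathbb EW^s$ is finite exactly when $\mathbb E\xi^s$ is [10]. Hence for a power law with $3<\tau\le4$, the law $\rho$ has finite moments precisely of the orders below $\tau-2$. This critical order falls to $1$ as $\tau$ approaches the transition in Proposition II.1.

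## III. Prediction from Randomly Sampled Paths

### A. The Prediction Error

Let $x\in\mathbb R^m$ be a link metric with known mean and identity covariance, and let $y=Gx$. We measure $k$ paths and predict every $y_i$ by its best linear predictor, as in [1]. Let $\Pi$ project onto the orthogonal complement of the measured rows. The mean squared prediction error (MSPE) for a route with row $g$ is $g^T\Pi g$. The relative error over the whole network is then

$$\operatorname{err}(k)=\frac{\sum_i\operatorname{MSPE}(y_i)}{\sum_i\operatorname{Var}(y_i)}=\frac1m\operatorname{tr}(\tilde B\Pi). \tag{6}$$

Another link covariance changes the relative error by a factor of at most its condition number. The thresholds below therefore hold for all covariances with bounded condition number.

We sample as proposed in [1]: independently, with probabilities proportional to route length.

### B. Exact Asymptotics

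**Proposition III.1.** *Suppose that $k/m\to\alpha\in(0,\infty)$.*

*(a) If (1) holds and $\alpha<\alpha_*$, then $\operatorname{err}(k)\to\alpha\kappa$, where $\kappa>0$ is the unique solution of*

$$\int\frac{\lambda}{\lambda+\kappa}\,d\rho(\lambda)=\alpha. \tag{7}$$

*Moreover, $\operatorname{MSPE}(y_i)/\operatorname{Var}(y_i)=\alpha\kappa+o(1)$ for all but a vanishing fraction of the routes. For every choice of $k$ paths, the error is at least $\int_\alpha^1\Lambda-o_P(1)$, and this integral is positive.*

*(b) If (1) holds and $\alpha\ge\alpha_*$, or if (1) fails, then $\operatorname{err}(k)\to0$.*

The proof is in Appendix E. Since $\alpha_*m\sim m-n$, the number of paths needed for vanishing error is $(1+o(1))(m-n)$ under (1), and $o(m)$ otherwise.

Equation (7) also governs low-rank approximation by dense sub-Gaussian sketches [11]. A sampled route is thus as informative as a Gaussian combination of all the routes, although it has only $O(\log n)$ nonzero entries and these are strongly dependent.

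The result is sharper than the general bounds. The bound for random sampling in [1] contains a term of order $k^{-1/2}\operatorname{tr}B$, which here exceeds the mean eigenvalue by a factor of order $\sqrt m$. The worst-case optimal guarantee for selected rows [5] becomes $\frac{\alpha}{\alpha-\beta}\int_\beta^1\Lambda$, for any $\beta<\alpha$. Equation (7) gives $\alpha<\beta+\kappa^{-1}\int_\beta^1\Lambda$, so $\alpha\kappa$ is smaller than this guarantee for every $\beta$.

## IV. Illustration: Regular Networks

When all degrees equal $d$, we have $W\equiv1$, and almost all links have asymptotically the same betweenness. The spectrum is nevertheless far from flat.

**Proposition IV.1.** *If all degrees equal $d\ge3$, then*

$$\rho=\frac1d\,\delta_0+\frac{d-2}{2d}\Big(\delta_{(d-2)/d}+\delta_{d/(d-2)}\Big)+\frac1d\,\mathrm{Law}\Big(\frac{2(d-2)}{d-a}\Big), \tag{8}$$

*where $a$ has the Kesten–McKay density $\dfrac{d\sqrt{4(d-1)-a^2}}{2\pi(d^2-a^2)}$ on $|a|\le2\sqrt{d-1}$.*

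The proof is in Appendix F. With $z=d+2(d-2)/\kappa$, equation (7) becomes

$$\alpha=\frac{d-2}{2d}\left[\frac{d-2}{d-2+d\kappa}+\frac{d}{d+(d-2)\kappa}\right]+\frac{z-d}{d}\cdot\frac{2(d-1)}{(d-2)z+d\sqrt{z^2-4(d-1)}} .$$

For $d=3$ this gives the following values.

| Paths per link, $\alpha$ | 0.132 | 0.231 | 0.320 | 0.413 | 0.522 | 2/3 |
|---|---|---|---|---|---|---|
| $\kappa$ | 5 | 2 | 1 | 0.5 | 0.2 | 0 |
| Relative error, $\alpha\kappa$ | 0.659 | 0.461 | 0.320 | 0.207 | 0.104 | 0 |

## V. Discussion

In this model, under (1), networks with the same degree law have the same limiting routing spectrum. The sharing of links between routes then saves only a constant factor in measurements. An unbounded saving occurs exactly when the degrees are heavy-tailed enough to concentrate the traffic on a vanishing fraction of the links.

These conclusions concern the prediction of all paths. The network-wide average is easier. In any network its variance is at least $\bar L^2/m$, and the mean of $k$ uniformly sampled paths has expected squared error at most $\bar L/k$. So $k\gg m/\bar L$ paths suffice for the average, whatever the effective rank.

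Our results are asymptotic and come with no rate. The proofs use minimum degree three and minimum-hop routing. They do not cover networks with leaves, link weights or geographic structure, and so they do not account for the particular spectra measured in [1].

## Appendix A. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm and $\|\cdot\|_*$ for the trace norm. The volume of a node set is its total degree. We use the following published facts.

*Expansion* [12]. Since all $d_v\ge3$ and $m=O(n)$, there is $c_0>0$ such that w.h.p. every node set of volume $V\le m/2$ has at least $c_0V$ outgoing edges. On this event the Laplacian has a spectral gap bounded below. Also, by the coarea formula, every function $f$ on the nodes admits a constant $a$ with

$$\sum_v d_v|f(v)-a|\le c_0^{-1}\sum_{\text{edges }uv}|f(u)-f(v)|. \tag{9}$$

*Local limit* [7, Ch. 4]. For each fixed radius, the empirical law of the neighborhoods of the links converges to the law of the neighborhood of $o$ in $\mathbb T$.

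*Size-biasing* [8]. If $\nu<\infty$, let $\mathbb P(\hat\xi=j)=j\,\mathbb P(\xi=j)/\nu$, and define $\hat\xi_n$ likewise. Under (1), let $\hat{\mathbb P}$ be the law of $\mathbb T$ weighted by $W(o)W(\bar o)$. It is the law of the tree grown from a two-sided path through $o$ whose nodes have independent degrees $\hat\xi+1$, with ordinary Galton–Watson trees attached off the path.

*Eigenvalue perturbation* [13]. For symmetric matrices, $\sum_i|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|_*$.

We also use two standard devices.

*Planting.* Choose two uniform half-edges as ends. Independently choose $\ell-1$ of the $m\nu_n$ ordered pairs of distinct half-edges at a common node, uniformly and with replacement. Join these in order into a path $\gamma$, and pair the other half-edges uniformly. Denote this law by $\mathbb P^*$, and set all functionals to zero if the chosen nodes are not distinct. The interior degrees are independent copies of $\hat\xi_n+1$, and the end degrees are copies of $\xi_n+1$.

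Any $\ell$ specified disjoint pairs occur with probability $\prod_{j\le\ell}(m-2j+1)^{-1}$. So for $\ell=O(\log n)$ and $F\ge0$,

$$\mathbb E\sum_{\gamma}F(\mathcal G,\gamma)=(1+o(1))\,m\nu_n^{\ell-1}\,\mathbb E^*F, \tag{10}$$

where the sum is over self-avoiding paths of $\ell$ links.

*Coupling.* Explore $\mathcal G$ by drawing each partner from all $m$ half-edges. Until a draw hits a node already seen, this agrees with a branching process of offspring law $\xi_n$. The probability of such a hit before $\delta\sqrt m$ half-edges have been seen is at most $\delta^2$.

We need estimates for route lengths. Estimates of this kind are standard (see [7, Ch. 7]), and we prove them under our hypotheses. Put

$$\psi(x)=1-\mathbb E(1-x)^{\xi_n},\quad x_0=m^{-1/2},\quad x_{j+1}=\psi(x_j),\quad J=\min\{j:x_j\ge\tfrac12\}.$$

Since $\xi_n$ is tight, $J\to\infty$. Since $\xi_n\ge2$, we have $1-\psi(x)\le(1-x)^2$, and so $\psi(x)\ge3x/2$ on $[0,\frac12]$.

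If $1<M<\nu$, then $\psi(\delta)\ge M\delta$ for some fixed $\delta>0$ and all large $n$. By concavity, $\psi(x)\ge Mx$ on $[0,\delta]$. Thus $x_{j+1}\ge Mx_j$ for all but boundedly many $j<J$, and

$$x_j\le C_M\,M^{-(J-j)}\qquad(0\le j\le J). \tag{11}$$

**Lemma A.1.** *Let $L$ be the length of the route between a uniform pair $s,t$.*

1. *W.h.p. the average of $|L-\bar L|$ over pairs is $O(1)$.*
2. *$\bar L\le2J+O_P(1)$.*
3. *If $\nu<\infty$, then $\bar L/\log_\nu n\to1$. Under (1), $\bar L=\log_{\nu_n}n+O_P(1)$.*

*Proof.* Apply (9) to the distance from a fixed node. It shows that resampling one endpoint changes $L$ by $O(1)$ on average. Resampling both endpoints in turn gives part 1.

For part 2, the branching process from one half-edge satisfies $\mathbb E(1-x_0)^{Z_{J+r}}=1-x_{J+r}\le2^{-2^r}$. Hence $\mathbb P(Z_{J+r}\le\sqrt m)\le4\cdot2^{-2^r}$. By the coupling, the ball of radius $J+r$ about $s$ has volume at least $\delta\sqrt m$, except with probability $\delta^2+4\cdot2^{-2^r}$. By expansion, boundedly many further layers raise the volume to $a\sqrt m$, for any fixed $a$.

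Explore the balls about $s$ and $t$ layer by layer, stopping each when its volume first reaches $a\sqrt m$. W.h.p. they meet, or each has at least $c_0a\sqrt m$ unpaired half-edges. This follows from expansion for a ball of volume at most $m/2$. For a larger ball it holds because only $O(\sqrt m)$ half-edges have been paired. Two such disjoint balls fail to be joined by an edge with probability at most $e^{-c_0^2a^2/2}$. Thus $L\le2J+O_P(1)$, and part 1 transfers this to $\bar L$.

For part 3, (10) gives $\mathbb P(L\le\ell)=O(\nu_n^\ell/n)$, which yields both lower bounds. Taking $j=0$ in (11), with $M$ close to $\nu$, gives the first upper bound.

Under (1), write $x_{j+1}=\nu_nx_j(1-\eta_j)$ for $j<J$. The inequality $1-(1-x)^i\ge ix(1-\min(1,ix))$ gives

$$0\le\eta_j\le\mathbb E[\xi_n\min(1,\xi_nx_j)].$$

Since $x_j\le(2/3)^{J-j}$, we get $\sum_j\eta_j\le C\,\mathbb E[\xi_n\log\xi_n]=O(1)$. Also $1-\eta_j\ge3/(2\nu_n)$, so $\prod_j(1-\eta_j)$ is bounded below. Therefore $1\ge x_J\ge c\,\nu_n^Jm^{-1/2}$, and $2J\le\log_{\nu_n}n+O(1)$. ∎

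## Appendix B. Proof of Proposition II.1

Under (1), the claim follows from Proposition II.2, because $\alpha\mapsto\int_\alpha^1\Lambda$ decreases strictly and continuously from $1$ to $0$ on $[0,\alpha_*]$.

Suppose that (1) fails, and fix $\varepsilon>0$. We construct a link set $S$, with $\mathbb E|S|/m$ as small as we please, such that w.h.p. a random route has at least $(1-3\varepsilon)\bar L$ links in $S$. Then $\sum_{e\notin S}B_{ee}\le(3\varepsilon+o_P(1))\operatorname{tr}B$. Zeroing the columns of $G$ outside $S$ gives a matrix of rank at most $|S|$ with this squared Frobenius error. Both assertions follow.

**Finite $\nu$.** Let $S$ consist of the links that begin a path of $j$ links whose last node has degree above $(2\nu)^j$, for some $j\in[a,b]$. By (10) and Markov's inequality, for large $n$,

$$\mathbb E|S|\le(1+o(1))\sum_{j=a}^b m\nu_n^{j-1}\frac{\nu_n+1}{(2\nu)^j}\le4\cdot2^{-a}m .$$

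Fix $a$ large. Since $\mathbb E\log\hat\xi=\infty$, the series $\sum_j\mathbb P(\hat\xi+1>(2\nu)^j)$ diverges. We may therefore choose $b$ with $\prod_{j=a}^b\mathbb P(\hat\xi+1\le(2\nu)^j)<\varepsilon$.

Consider a planted path with links $e_1,\dots,e_\ell$, and let $v_i$ be the head of $e_i$. Call $i\le\ell-b$ bad if $d_{v_{i+j-1}}\le(2\nu)^j$ for all $j\in[a,b]$. If $i$ is not bad, then $e_i\in S$. The number of bad indices has mean at most $\varepsilon\ell$ for large $n$, and changing one degree changes it by at most $b$. By the bounded differences inequality, it exceeds $2\varepsilon\ell$ with probability at most $e^{-2\varepsilon^2\ell/b^2}$.

For small enough $\eta>0$, (10) now shows that only $o_P(n^2)$ paths with length within $(1\pm\eta)\log_\nu n$ have so many bad indices. Lemma A.1 completes this case.

**Infinite $\nu$.** Call a node a hub if its degree exceeds a large constant $\Delta$, and let $S$ be the set of links leaving hubs. Then $|S|/m\to\mathbb P(\xi\ge\Delta)$. Put $h=\lfloor(1-\varepsilon)J\rfloor$.

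Explore from $s$ and $t$. Pair a half-edge only if the path leading to it has fewer than $3J$ links and fewer than $h$ hubs, not counting its starting node. We claim that this exploration sees $o_P(\sqrt m)$ half-edges.

Consider the branching process from one half-edge. For $j\le3J$ and $I\subseteq\{0,\dots,j-1\}$ with $|I|\le h$, let $Z_{j,I}$ count the individuals of generation $j$ whose ancestors in the generations outside $I$ all have fewer than $\Delta$ children. These counts cover every individual reached by the restricted exploration.

The function $1-\mathbb E(1-x)^{Z_{j,I}}$ is a composition of $|I|$ copies of $\psi$ and $j-|I|$ maps bounded by $\min(1,\Delta x)$. Concavity gives $\psi(\min(1,cx))\le c\psi(x)$ for $c\ge1$. By induction, the composition is at most $\Delta^jx_h$ at $x_0$. Using $\min(1,zx)\le2(1-(1-x)^z)$ and summing over at most $2^{3J+1}$ pairs $(j,I)$, we obtain

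$$\mathbb E\min\Big(1,\ x_0\sum_{j,I}Z_{j,I}\Big)\le4(2\Delta)^{3J}x_h .$$

This tends to zero by (11), applied with $M^\varepsilon>(2\Delta)^3$. The degrees of $s$ and $t$ are tight. The coupling therefore proves the claim, and shows that w.h.p. the two explored regions are disjoint trees.

W.h.p. the route from $s$ to $t$ has at most $3J$ links. It must leave the tree of $s$, and it can do so only after passing $h$ hubs there. The same holds for its reverse in the tree of $t$. So the route has at least $2h$ links in $S$, while $\bar L\le2J+O_P(1)$. ∎

## Appendix C. Proof of Proposition II.2

Assume (1). The statement about $\bar L$ is part of Lemma A.1. We show that every large family of shortest paths has nearly the same normalized Gram matrix.

### Step 1. Local weights

For a link of $\mathcal G$ or $\mathbb T$, put

$$W_R=\nu^{-R}Z_R,\qquad w_R=\min(W_R,R),\qquad \theta_R(e)=\frac{\sum_{e\to f}w_R(f)}{\nu\,w_R(e)}.$$

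Then $(2/\nu)^R\le w_R\le R$. On $\mathbb T$ we have $w_R\to W$ almost surely, and $w_R(o)\to W(o)$ in $L^1$.

We claim that $\hat{\mathbb E}\log_+\theta_R(o)\to0$. At $o$ we have

$$\log_+\theta_R\le\log_+(W_{R+1}/W_R)+\mathbf 1\{W_R>R\}\log Z_1 .$$

The last term has vanishing $\hat{\mathbb P}$-mean by dominated convergence, since $\hat{\mathbb E}\log Z_1=\mathbb E\log\hat\xi<\infty$. The other term has $\hat{\mathbb P}$-mean $\mathbb E[W_R\Phi(Z_R)]$, where $\Phi(z)=\mathbb E[Y_z\log_+Y_z]$ and $Y_z$ is an average of $z$ independent copies of $\xi/\nu$. Convexity and (1) make $Y_z\log_+Y_z$ uniformly integrable, so $\Phi(z)\to0$. As $Z_R\ge2^R$, the claim follows.

Fix $c>0$ and a deterministic $\ell=\log_{\nu_n}n+O(1)$. A *dense family* is a set $\Gamma$ of at least $cn^2$ shortest paths of length $\ell$. Choose $C_0$ with $m\nu_n^{\ell-1}\le C_0cn^2$. Let $\Gamma$ be a dense family chosen from $\mathcal G$ in any way, and read all error terms as zero if none exists. Because the choice is arbitrary, our estimates hold uniformly over dense families.

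Let $\gamma=(e_1,\dots,e_\ell)$ be uniform in $\Gamma$, with indicator vector $g$. Write $E_\Gamma$ for expectation over $\gamma$ alone, and put $\mathcal F_i=\sigma(e_1,\dots,e_i)$. The vector $b=E_\Gamma g/\ell$ is a probability distribution on links.

Under $\mathbb P^*$, a neighborhood of fixed radius about a link far from the ends of $\gamma$ is revealed by a tight number of pairings. W.h.p. none of these hits a node already seen or a node of $\gamma$, whose volume is $O(\sqrt n\log n)$. The law of this neighborhood is therefore bounded by its $\hat{\mathbb P}$-law, up to $o(1)$ in total variation. In addition, $\log_+\theta_R\le\log Z_1+C_R$ is uniformly integrable along $\gamma$, because $\mathbb E[D_n^2\log D_n]$ converges.

Let $R_n=o(\log n)$ tend to infinity so slowly that two things hold. First, the total variation errors for neighborhoods of radius $2R_n$, planted or empirical, are $o(R_n^{-2})$. Second, the planted mean of $\log_+\theta_{R_n}$ along $\gamma$ tends to zero. Write

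$$w=w_{R_n},\qquad\theta=\theta_{R_n},\qquad p(e)=w(e)w(\bar e),\qquad P(e,f)=\frac{w(f)\,\mathbf 1\{e\to f\}}{\nu\,\theta(e)\,w(e)}.$$

The matrix $P$ is stochastic. Tameness in $\mathcal G$ is defined with $w$ in place of $W$.

A *test function* is a bounded nonnegative function $F$ of a neighborhood of fixed radius and its weights, continuous in the weights at almost every $(\mathbb T,W)$. The local limit, (10) and the convergence $w_R\to W$ give

$$\frac1m\sum_eF(e)\to\mathbb EF(o),\qquad\frac1m\sum_ep(e)\to1, \tag{12}$$

$$\limsup_n\ \mathbb E\sum_eb(e)F(e)\le C_0\,\hat{\mathbb E}F(o), \tag{13}$$

$$\sum_eb(e)\log_+\theta(e)\to0. \tag{14}$$

### Step 2. Routes imitate the chain $P$

The entropy of $\gamma$ given $e_1$ is at least $\log(|\Gamma|/m)$. The ratios of $w$ in $\prod_iP(e_i,e_{i+1})$ telescope. The chain rule for relative entropy therefore gives

$$\sum_{i<\ell}E_\Gamma\,\mathrm{KL}\big(\mathrm{Law}(e_{i+1}\mid\mathcal F_i)\,\big\|\,P(e_i,\cdot)\big)\le\log\frac{m\nu^{\ell-1}}{|\Gamma|}+O(R_n)+\ell\sum_eb(e)\log_+\theta(e).$$

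The right side is $o_P(\ell)$, by (14) and $\nu_n\to\nu$. By Pinsker's inequality,

$$\frac1\ell\sum_{i<\ell}E_\Gamma\big\|\mathrm{Law}(e_{i+1}\mid\mathcal F_i)-P(e_i,\cdot)\big\|_1\to0. \tag{15}$$

### Step 3. The loads

We show that

$$\|b-p/m\|_1\to0. \tag{16}$$

By (15), the frequencies of consecutive pairs $(e,f)$ are within $o_P(1)$ of $b(e)P(e,f)$ in $\ell^1$. Applying (15) to the reversed family shows that they are also within $o_P(1)$ of $b(f)P(\bar f,\bar e)$. With $\phi=mb/p$, this says that

$$\frac1m\sum_{e\to f}w(\bar e)w(f)\left|\frac{\phi(e)}{\theta(e)}-\frac{\phi(f)}{\theta(\bar f)}\right|\to0. \tag{17}$$

Let $u=\phi$ on $M$-tame links and $u=0$ elsewhere. We bound $m^{-1}\sum_{e\to f}|u(e)-u(f)|$.

For pairs with both links tame, $w(\bar e)w(f)\ge M^{-2}$. Replacing $\theta$ by $1$ in these terms of (17) costs at most $\sum_eb(e)F(e)$, for a test function $F$ that vanishes on $\mathbb T$ by (2). By (13), these pairs contribute $o_P(1)$.

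Pairs with exactly one tame link contribute $\sum_eb(e)F(e)$, where

$$F(e)=\frac{\mathbf 1\{e\text{ tame}\}}{p(e)}\,\#\{\text{non-tame successors and predecessors of }e\}.$$

The factor $1/p$ cancels the density of $\hat{\mathbb P}$. So $\hat{\mathbb E}F(o)$ is at most the $\mathbb P$-mean of the count, which tends to zero as $M\to\infty$ because $\nu<\infty$. Thus $m^{-1}\sum_{e\to f}|u(e)-u(f)|\to0$ as $n\to\infty$ and then $M\to\infty$.

On the expansion event, there is a constant $a$ with

$$\sum_e|u(e)-a|\le C\sum_{e\to f}|u(e)-u(f)|, \tag{18}$$

where $C$ depends only on $c_0$. To see this, note that the successor relation at a node $v$ of degree $d$ is $K_{d,d}$ minus a perfect matching. That graph has Laplacian gap $d-2\ge1$, and hence edge expansion at least $1/2$. So for some $a_v$, the sum of $|u(e)-a_v|$ over the links entering or leaving $v$ is at most twice the sum of $|u(e)-u(f)|$ over the successor pairs at $v$. For a link $e$ from $v$ to $v'$ we have $|a_v-a_{v'}|\le|a_v-u(e)|+|u(e)-a_{v'}|$. Applying (9) to $v\mapsto a_v$ proves (18).

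Given $\varepsilon$, use (12) and (13) to choose $M_1$ so that $b$ and $p/m$ both give the $M_1$-tame links mass within $\varepsilon$ of $1$, with probability at least $1-\varepsilon$. For $M\ge M_1$, the sum of $|b(e)-ap(e)/m|$ over these links is at most $M_1^2m^{-1}\sum_e|u(e)-a|$. For large $M$ and $n$, this is below $\varepsilon$ with probability at least $1-\varepsilon$. Then $a=1+O(\varepsilon)$, and (16) follows.

### Step 4. Distant parts of a route do not interact

Fix $N$. For $1\le i\le\ell-N$ put

$$h_i=\sum_{j=1}^N\delta_{e_{i+j}},\qquad\bar h_i=E_\Gamma[h_i\mid\mathcal F_i],\qquad\eta=\frac1{N\ell}\sum_iE_\Gamma\|\bar h_i\|^2 .$$

The source of $\gamma$ is $\mathcal F_1$-measurable. Because $\gamma$ is a shortest path, the tail of $e_j$ lies at distance exactly $j-1$ from the source. Conditional laws of links at different positions therefore have disjoint supports.

Coupling one step at a time, (15) shows that the next $N$ links given $\mathcal F_i$ follow the chain $P$, up to an average total variation error $o_P(1)$. A probability vector has squared norm at most its largest entry. Hence

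$$\eta\le\sum_eb(e)F_N(e)+o_P(1),\qquad F_N(e)=\frac1N\sum_{j=1}^N\max_fP^j(e,f).$$

On $\mathbb T$ we have $P^j(o,f)=\nu^{-j}W(f)/W(o)$ for $f$ that is $j$ steps ahead. The probability that one of these links has $W(f)>\varepsilon\nu^j$ is at most $\nu^j\,\mathbb P(W>\varepsilon\nu^j)$, which tends to zero. So $\hat{\mathbb E}F_N(o)\to0$. By (13), $\eta\to0$ as $n\to\infty$ and then $N\to\infty$.

For a residue $a$ modulo $N$, let $Y_a=\sum_{i\equiv a}(h_i-\bar h_i)$. Its terms are martingale differences with disjoint supports, so

$$E_\Gamma Y_aY_a^T=\sum_{i\equiv a}E_\Gamma\big(h_ih_i^T-\bar h_i\bar h_i^T\big),\qquad \|g-Y_a\|^2\le2N+\sum_{i\equiv a}\|\bar h_i\|^2 .$$

In particular $E_\Gamma\|Y_a\|^2\le\ell$. Apply $\|gg^T-YY^T\|_*\le\|g-Y\|(\|g\|+\|Y\|)$ and Cauchy–Schwarz, and average over $a$. This gives

$$\Big\|\frac1\ell E_\Gamma gg^T-\frac1{N\ell}\sum_iE_\Gamma h_ih_i^T\Big\|_*\le2\sqrt{\eta+2N/\ell}+\eta .$$

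By (15) and (16), a uniformly placed window of $N$ links is within $o_P(1)$ in total variation of the chain $P$ started from $p/\sum_ep(e)$. Windows containing a non-tame link have mass at most $N\sum_{e\text{ not tame}}b(e)+o(1)$, which is small for large $M$ by (13). Define on $\mathcal G$

$$K_{N,M}=\frac1N\sum_{\omega\text{ tame}}p(\omega_1)\prod_{j<N}P(\omega_j,\omega_{j+1})\;g_\omega g_\omega^T .$$

On $(\mathbb T,W)$ this formula is (4). We have proved that

$$\Big\|\frac1\ell E_\Gamma gg^T-\frac1mK_{N,M}\Big\|_*\to0\quad\text{as }n\to\infty,\text{ then }M\to\infty,\text{ then }N\to\infty. \tag{19}$$

### Step 5. All routes, and the limit law

The row sums of $K_{N,M}$ are at most $NM^{N+1}$, and the diagonal entries of its powers are test functions. By (12), its empirical spectral law converges to $\rho_{N,M}$. This law has mean at most $\mathbb E\mathsf K(o,o)=1$.

Draw a route with probability proportional to its length, and put $v=g/\|g\|$. Then $E_vvv^T=\tilde B/m$. By Lemma A.1, this sampling law is within $o_P(1)$ of uniform. Also, given $\varepsilon$ there is $C$ such that, with probability at least $1-\varepsilon$, the lengths within $C$ of $\log_{\nu_n}n$ have mass at least $1-\varepsilon$.

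Let $\|A\|\le1$. Sort the routes of these lengths into classes, by length and by the sign of

$$v^TAv-\tfrac1m\operatorname{tr}(AK_{N,M}).$$

The classes with fewer than $\varepsilon n^2/(4C+2)$ members have total mass at most $\varepsilon+o_P(1)$. Every other class is a dense family. Since the sign is constant on it, the mean absolute value of the displayed difference there is at most the left side of (19).

Thus $\sup_{\|A\|\le1}E_v|v^TAv-m^{-1}\operatorname{tr}(AK_{N,M})|\to0$ in the iterated limit. Moving $E_v$ inside the absolute value gives $m^{-1}\|\tilde B-K_{N,M}\|_*\to0$ in the same sense. Combining the two statements, as $n\to\infty$,

$$\sup_{\|A\|\le1}E_v\Big|v^TAv-\frac1m\operatorname{tr}(A\tilde B)\Big|\to0. \tag{20}$$

Measure the distance between laws by the $L^1$ distance between their quantile functions, which is a complete metric. Since $K_{N,M}$ increases with $M$ in the semidefinite order, the laws $\rho_{N,M}$ increase stochastically. Their means are bounded, so they converge to some $\rho_N$.

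By eigenvalue perturbation, any two of the laws $\rho_N$ with large $N$ are both close to the spectral law of $\tilde B$, with probability near one for large $n$. So they form a Cauchy sequence, and the spectral law of $\tilde B$ converges to their limit $\rho$. In particular $\rho$ has mean $1$.

### Step 6. The atom at zero

If $x(e)=f(\text{head})-f(\text{tail})$ with $\sum_vf(v)=0$, then $x^TBx=2n\|f\|^2$. The Laplacian gap gives $\|x\|^2\ge c\|f\|^2$. So $\tilde B$ has $n-1$ eigenvalues of size $O(1/\bar L)$, and $\rho(\{0\})\ge1/\mathbb ED$.

For the converse, put $\zeta_i=\delta_{e_{i+1}}-P(e_i,\cdot)$. Then

$$(I-P)^Tg=\delta_{e_1}-P(e_\ell,\cdot)+\sum_{i<\ell}\zeta_i .$$

The $\zeta_i$ have disjoint supports, and so do their conditional means given $\mathcal F_i$. In particular $\|(I-P)^Tv\|$ is bounded for every route. On a dense family, (15) shows that the squared norms of the conditional means have expected sum $o_P(\ell)$.

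Subtract these means and argue as in Step 4. The second moment matrix of $(I-P)^Tv$ is then within $o_P(1)$ in trace norm of $\ell^{-1}\sum_iE_\Gamma\zeta_i\zeta_i^T$. Using (15) and (16), and averaging over lengths, we obtain

$$\big\|(I-P)^T\tilde B(I-P)-V\big\|_*=o_P(m),\qquad u^TVu=\sum_ep(e)\operatorname{Var}_{P(e,\cdot)}(u).$$

Call a node tame if all its links are $M$-tame. Let $\mathcal U$ be the space of vectors that are supported on links leaving tame nodes and sum to zero at each such node. By (12), $\dim\mathcal U/m\to\alpha_*$ as $n\to\infty$ and then $M\to\infty$.

Since degrees are at least three, any two links leaving a node are successors of a common link. At a tame node, $p\ge M^{-2}$ and all transition probabilities to successors are at least $M^{-3}$. Hence $u^TVu\ge c_M\|u\|^2$ on $\mathcal U$, for some $c_M>0$. Also $\|Pu\|^2\le M\|u\|^2$ there.

On a subspace of $\mathcal U$ of codimension $o_P(m)$, the vector $x=(I-P)u$ therefore satisfies

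$$x^T\tilde Bx\ge\tfrac12c_M\|u\|^2\ge c_M'\|x\|^2,$$

with $c_M'>0$. The first inequality also shows that $u\mapsto x$ is injective on this subspace. So $\rho([c_M',\infty))\ge\lim\dim\mathcal U/m$. Letting $M\to\infty$ gives $\rho(\{0\})\le1/\mathbb ED$. ∎

## Appendix D. Proof of Proposition II.3

Averaging (16) over lengths gives $m^{-1}\sum_e|\tilde B_{ee}-p(e)|\to0$. The first assertion then follows from (12).

The diagonal of a symmetric matrix is majorized by its spectrum. In the limit this gives $\mathbb E(WW'-t)_+\le\int(\lambda-t)_+\,d\rho$ for all $t>0$. Integrating against $s(s-1)t^{s-2}\,dt$ proves the lower bound in (5).

For the upper bound, use Jensen's inequality, $s\le2$, and the entrywise bound $0\le\mathsf K_{N,M}\le\mathsf K$:

$$\int\lambda^s\,d\rho_{N,M}\le\mathbb E\Big(\sum_f\mathsf K_{N,M}(o,f)^2\Big)^{s/2}\le\mathbb E\sum_f\mathsf K(o,f)^s=\mathbb E(WW')^s\Big(1+2\sum_{j\ge1}\nu^{j(1-s)}\Big).$$

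Sum the series and apply Fatou's lemma. ∎

## Appendix E. Proof of Proposition III.1

Let $v_1,\dots,v_k$ be the sampled rows, scaled to unit length. Put $X=\sum_iv_iv_i^T$ and $Q=(X+zI)^{-1}$ for $z>0$. Let $Q_i$ be the same inverse with $v_i$ omitted. Then $\|Q-Q_i\|_*\le1/z$ and $\Pi\preceq zQ\preceq I$.

**The case where (1) holds.** With (20) available, we can use the Marchenko–Pastur resolvent argument in its form for dependent coordinates [14], [15]. Passing to subsequences, we may fix networks for which (20) and the conclusion of Proposition II.2 hold deterministically. The spectra of $\tilde B$ are then uniformly integrable, and $\|\tilde B\|=o(m)$.

Let $t=m^{-1}\operatorname{tr}(\tilde BQ)\in[0,1/z]$. Capping the eigenvalues of $\tilde B$ at a large $M$ changes $t$ by a uniformly small amount. After capping, replacing one sample changes $t$ by at most $2M/(mz)$. Bounded differences then give $t-\mathbb Et\to0$.

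Put $\beta=\alpha/(1+\mathbb Et)$, which is bounded away from zero for fixed $z$. For deterministic $A$ of bounded norm,

$$\frac1m\operatorname{tr}A=\frac zm\operatorname{tr}(QA)+\frac1m\sum_i\frac{v_i^TQ_iAv_i}{1+v_i^TQ_iv_i}=\frac1m\operatorname{tr}\big(QA(zI+\beta\tilde B)\big)+o_P(1).$$

The first equality is the Sherman–Morrison formula. The second uses (20), the independence of $v_i$ and $Q_i$, and $\|\tilde B\|=o(m)$.

Take $A=\tilde B(zI+\beta\tilde B)^{-1}$, and use $\beta\,\mathbb Et=\alpha-\beta$. Every limit point $\kappa_z$ of $z/\beta$ then satisfies

$$\alpha-\frac z{\kappa_z}=\int\frac\lambda{\lambda+\kappa_z}\,d\rho .$$

The left side increases in $\kappa_z$ and the right side decreases, so the solution is unique. Taking also $A=I$, we get

$$zt\to\alpha\kappa_z-z,\qquad\frac zm\operatorname{tr}Q\to1-\alpha+\frac z{\kappa_z}.$$

The integral in (7) decreases strictly from $\alpha_*$ to $0$ as $\kappa$ runs over $(0,\infty)$. So as $z\downarrow0$, $\kappa_z$ decreases to the solution $\kappa$ of (7) if $\alpha<\alpha_*$, and to $0$ otherwise. In the second case, $\operatorname{err}(k)\le zt$ proves (b).

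In the first case, use $\operatorname{tr}\Pi\ge m-k$. The matrix $zQ-\Pi$ lies between $0$ and $I$, and its trace is at most $m(z/\kappa_z+o_P(1))$. By Ky Fan's maximum principle,

$$0\le zt-\operatorname{err}(k)\le\int_0^{z/\kappa_z}\Lambda+o_P(1).$$

Letting $z\downarrow0$ gives $\operatorname{err}(k)\to\alpha\kappa$. The assertion about individual routes is (20) with $A=\Pi$. Finally, any $k$ rows leave an error of at least $m^{-1}\sum_{i>k}\tilde\lambda_i$, which tends to $\int_\alpha^1\Lambda>0$.

**The case where (1) fails.** Draw $k+1$ samples and take $z=1$. The squared distance from $v_i$ to the span of the other samples has mean $\mathbb E[\operatorname{err}(k)\mid G]$. It is at most $a_i=v_i^TQ_iv_i\le1$. For any link set $S$,

$$\frac12\sum_ia_i\le\sum_i\frac{a_i}{1+a_i}=\operatorname{tr}(XQ)\le\sum_j\min(1,\lambda_j(X))\le|S|+\sum_{e\notin S}X_{ee}.$$

Hence

$$\mathbb E[\operatorname{err}(k)\mid G]\le\frac{2|S|}{k+1}+\frac{2\sum_{e\notin S}B_{ee}}{\operatorname{tr}B}.$$

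The sets in Proposition II.1 make both terms arbitrarily small. ∎

## Appendix F. Proof of Proposition IV.1

Put $q=d-1$. Here $w\equiv1$, and $P$ is the doubly stochastic non-backtracking walk. For $M\ge d$,

$$K_{N,M}=I+\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\big(P^j+(P^T)^j\big).$$

We use the standard decomposition of $P$ (see [16]). Let $U$ reverse links, so that $P^T=UPU$. Take an orthogonal basis of adjacency eigenvectors $f$, with eigenvalues $a$. Let $f^+(e)$ and $f^-(e)$ be the values of $f$ at the head and tail of $e$. Then

$$Pf^-=f^+,\qquad qPf^+=af^+-f^-,\qquad Uf^\pm=f^\mp .$$

For $|a|<d$, these pairs span mutually orthogonal planes that are invariant under $P$ and $P^T$. A connected network has at most two other adjacency eigenvalues.

On such a plane, $P$ has as eigenvalues the roots $z_1,z_2$ of $qz^2-az+1$, which lie in the open unit disc. As $N\to\infty$, the trace of $K_{N,M}$ on the plane tends to

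$$\frac{1+z_1}{1-z_1}+\frac{1+z_2}{1-z_2}=\frac{2(d-2)}{d-a},$$

uniformly on compact subsets of $(-d,d)$.

The vector $x=f^+-f^-$ telescopes along walks. So $x^TK_{N,M}x\le4d\|f\|^2/N$, while $\|x\|^2=2(d-a)\|f\|^2$. Since $K_{N,M}$ is positive semidefinite, its two eigenvalues on the plane tend to $0$ and $2(d-2)/(d-a)$. The empirical law of $a$ converges to the Kesten–McKay law [17], and $n/m=1/d$. This gives the first and last terms of (8).

On the orthogonal complement of all the $f^\pm$ we have $P=-U/q$. The trace of $U$ is zero on the whole space and on each plane. So its eigenvalues $\pm1$ on the complement each have multiplicity $m/2-n+O(1)$. The corresponding eigenvalues of $K_{N,M}$ tend to $(q\mp1)/(q\pm1)$, which gives the two remaining atoms. ∎

## References

[1] D. B. Chua, E. D. Kolaczyk and M. Crovella, "Network kriging," arXiv:math/0510013, 2005.

[2] Y. Chen, D. Bindel, H. Song and R. H. Katz, "An algebraic approach to practical and scalable overlay network monitoring," *Proc. ACM SIGCOMM*, 2004.

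[3] K. Rajawat, E. Dall'Anese and G. B. Giannakis, "Dynamic network delay cartography," arXiv:1204.5507, 2012.

[4] E. D. Kolaczyk, D. B. Chua and M. Barthélemy, "Co-betweenness: a pairwise notion of centrality," arXiv:0709.3420, 2007.

[5] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *Proc. SODA*, 2012.

[6] D. J. Aldous and S. Bhamidi, "Edge flows in the complete random-lengths network," *Random Structures & Algorithms*, vol. 37, 2010; arXiv:0708.0555.

[7] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024.

[8] R. Lyons, R. Pemantle and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, 1995.

[9] W. Parry, "Intrinsic Markov chains," *Trans. Amer. Math. Soc.*, vol. 112, 1964.

[10] N. H. Bingham and R. A. Doney, "Asymptotic properties of supercritical branching processes I: The Galton–Watson process," *Adv. Appl. Probab.*, vol. 6, 1974.

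[11] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, "Precise expressions for random projections: low-rank approximation and randomized Newton," *Proc. NeurIPS*, 2020.

[12] C. Gkantsidis, M. Mihail and A. Saberi, "Conductance and congestion in power law graphs," *Proc. ACM SIGMETRICS*, 2003.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, vol. 18, 2008.

[15] P. Yaskov, "Necessary and sufficient conditions for the Marchenko–Pastur theorem," *Electron. Commun. Probab.*, vol. 21, 2016.

[16] E. Lubetzky and Y. Peres, "Cutoff on all Ramanujan graphs," *Geom. Funct. Anal.*, vol. 26, 2016.

[17] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.
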